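# On Guessing Dodgson Winners with Few Random Voters, and the Conditional Hardness of Certifying Them

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dodgson winners are hard to compute in the worst case, but a greedy algorithm finds and certifies them in almost all elections with many more voters than candidates. We study uniformly random elections with $m$ candidates and between $(\ln m)^{\alpha}$ and $(\ln m)^{\alpha'}$ voters, for constants $2<\alpha<\alpha'<3$. We prove unconditionally that in this range the Dodgson winner is the Borda winner with probability tending to one.

Our main result is a reduction from a certification version of non-Gaussian component analysis. Assuming that this problem cannot be solved in subexponential time, every polynomial-time algorithm that never certifies a wrong Dodgson winner certifies a winner, in the same range, with probability tending to zero. Under the same unproven hypothesis, the Dodgson winner problem with uniformly random votes is not in average-case polynomial time.

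## 1 Introduction

A voting rule is of little use unless its winners can be computed, and its outcome is easier to trust when the computation comes with a guarantee. Dodgson's rule is a standard test case for both demands. It elects the candidates who can be made Condorcet winners by the fewest exchanges of adjacent candidates in the votes. Its winner problem is NP-hard [BTT89], and indeed complete for parallel access to NP [HHR97].

Random elections can be much easier. Homan and Hemaspaandra [HH06] (see also [MPS06]) gave a greedy algorithm that is *self-knowingly correct*: it marks each answer "definitely" or "maybe," and it is never wrong in the first case. With $m$ candidates and $n$ independent uniform votes, it says "maybe" with probability less than $2(m^2-m)e^{-n/(8m^2)}$. Xia and Zheng [XZ22] extended this result to nearly uniform votes. They also proved hardness for semi-random models in which an adversary essentially fixes the top of every vote. We know of no earlier hardness result for uniform votes.

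Erdélyi, Hemaspaandra, Rothe, and Spakowski [EHRS07] stressed the differences among three properties: being frequently correct, being frequently self-knowingly correct, and lying in Levin's class AvgP. They proved that under the uniform distribution the third implies the second. They also observed, in their Footnote 4, that completing the greedy algorithm by exhaustive search does not seem to give polynomial expected time. This leaves two questions. Is the Dodgson winner problem in AvgP under uniform votes? Can its winners at least be frequently certified without restricting the number of voters?

We answer both questions negatively, under a hardness hypothesis. The hard elections have between $(\ln m)^\alpha$ and $(\ln m)^{\alpha'}$ voters, where $2<\alpha<\alpha'<3$. The hypothesis says that subexponential time does not suffice to certify that polynomially many Gaussian points in $\mathbb R^d$ reach beyond $\sqrt{\ln d}/20$ in every direction. It follows from subexponential hardness of non-Gaussian component analysis [DKS17], and it is unproven. Some hypothesis is unavoidable at present, since P = NP would make the winner problem easy.

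We also prove, with no hypothesis, that in the same range the Borda winner is almost always the Dodgson winner. Thus, under the hypothesis, these elections have a simple heuristic that is almost always right, while every self-knowingly correct polynomial-time algorithm almost always says "maybe."

The reduction works as follows. A leading candidate has many ways of moving up in the votes at essentially the same cost. We index some of them by sign vectors, and we hide Gaussian points in the positions of the opponents who might obstruct these moves. Truly Gaussian points leave the election almost exactly uniform. If the points fall short in some direction, that direction gives an unusually cheap move and changes the winner. Basing hardness on the refutation of random instances goes back to Feige [Fei02]. Defeating certification by hiding an unusually good solution follows Bandeira, Kunisky, and Wein [BKW20].

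The paper proceeds as follows. Section 2 estimates Dodgson scores in random elections with few voters. Section 3 gives the reduction and its consequences. Section 4 proves the result on Borda winners. The appendix gives evidence for the hypothesis.

## 2 Dodgson Scores in Random Elections with Few Voters

### 2.1 Elections as Point Sets

A Condorcet winner is a candidate preferred to each other candidate by a strict majority. The *Dodgson score* of $c$ is the least number of adjacent exchanges that makes $c$ a Condorcet winner, and the lowest score wins. The *Borda score* of $c$ is the number of candidates ranked below $c$, summed over the votes, and the highest score wins.

Fix constants $2<\alpha<\alpha'<3$. We say that $(m,n)$ lies in the *window* if
$$(\ln m)^\alpha\le n\le(\ln m)^{\alpha'}.$$
All asymptotic statements are for $m\to\infty$, uniformly in the window, and $m$ is assumed to be sufficiently large. "With high probability" means with probability $1-o(1)$. Put
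$$\ell=\ln m,\qquad \theta=\sqrt{12\ell/n},\qquad K=\sqrt{n\ell}.$$
Then $\theta K=\sqrt{12}\,\ell$, $\ln n=\Theta(\ln\ell)$, $K=o(n)$, and $1/\theta\ge\sqrt\ell$. Each of $\ell\theta^2$, $K\theta^3$, and $n\theta^4$ is $O(\ell^2/n)=o(1)$.

We use the Hoeffding, Chernoff, and Berry–Esseen inequalities. We also use the DKW inequality [Mas90]: the empirical distribution function of $j$ independent samples is within $s$ of the true one everywhere, except with probability at most $2e^{-2js^2}$.

As is customary (see, e.g., [LQWX26]), we generate a uniform election by giving each candidate $c$ an independent uniform point $X_c\in[0,1]^n$. Voter $i$ prefers candidates with smaller $i$th coordinates. For $u,y\in[0,1]^n$, let
$$|y|=\sum_i y_i,\qquad \#(u,y)=|\{i: u_i<y_i\}|.$$
We say that $u$ *blocks* $y$ if $\#(u,y)\ge n/2$. A *lift* of $x$ is a point $y$ with $0\le y\le x$ coordinatewise, and its *cost* is $|x|-|y|$. Let $f(x;U)$ be the least cost of a lift of $x$ that no point of $U$ blocks. Put $f_c=f(X_c;\{X_{c'}:c'\ne c\})$.

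**Lemma 2.1** *With high probability the following holds, even after any $\sqrt m$ of the points are changed without creating ties. Every candidate $c$ has Dodgson score within $m^{2/3}$ of $mf_c$, and Borda score within $m^{2/3}$ of $m(n-|X_c|)$.*

**Proof.** As is well known, only upward moves of $c$ are needed. Indeed, suppose $c$ ends above a candidate $c'$ who started $j$ places above it in some vote. Each candidate between them is then inverted with $c$ or with $c'$, so at least $j$ exchanges were made in that vote. Hence the Dodgson score is the minimum, over unblocked lifts $y$, of
$$\sum_i|\{c': y_i\le X_{c',i}<X_{c,i}\}|.$$
By DKW, with high probability every interval of length $s$ contains $ms\pm m^{3/5}$ of the values of each voter. The total error in either score is $O(nm^{3/5})\le m^{2/3}$. ❑

So a gap of at least $1$ in $f_c$ or in $|X_c|$ decides the corresponding comparison of scores.

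Let $p(y)$ be the probability that a uniform point $u$ blocks $y$. Hoeffding's inequality gives
$$|y|\le n/2-K\ \Longrightarrow\ p(y)\le m^{-2}.\tag{1}$$
Call $y$ *admissible* if $mp(y)\le n\ln^2 n$.

**Lemma 2.2** *Fix a measurable set $B\subseteq[0,1]^n$, and draw $m-1$ independent uniform points. With probability at least $1-e^{-n}$, every inadmissible $y$ satisfying $\mathrm{Prob}[u\in B\text{ and }u\text{ blocks }y]\le1/m$ is blocked by at least two of the drawn points outside $B$.*

**Proof.** Round each coordinate of $y$ down to the set consisting of $0$ and all powers of $1-n^{-2}$ in $[m^{-2},1]$, obtaining $y^-$. This set has at most $n^3$ elements. Each coordinate either was below $2m^{-2}$ or keeps a $1-n^{-2}$ fraction of its value. Thinning the events $u_i<y_i$ independently gives
$$p(y^-)\ge(1-n^{-2})^n\bigl(p(y)-2nm^{-2}\bigr).$$
So the expected number of drawn points outside $B$ that block $y^-$ is at least $\frac12n\ln^2n$. There are fewer than two with probability at most $\exp(-n\ln^2n/16)$. Take a union bound over the at most $n^{3n}$ rounded points, and note that a point blocking $y^-$ also blocks $y$. ❑

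### 2.2 A Potential Function

Define
$$\psi(t)=\ln\bigl(1+t(e^\theta-1)\bigr),\qquad H(y)=\ell-\frac{\theta n}2+\sum_i\psi(y_i).$$
On $[0,1]$ we have $\psi'=\theta+O(\theta^2)$, $\psi''=-(\psi')^2$, and $\psi(t)=\theta t+\frac12\theta^2t(1-t)+O(\theta^3)$. For a uniform $u$ and every real $s$,
$$m\,\mathrm E\,e^{\theta(\#(u,y)-n/2)}=e^{H(y)},\qquad m\,\mathrm{Prob}[\#(u,y)\ge n/2+s]\le e^{H(y)-\theta s}.\tag{2}$$
To reverse this bound we use a standard tilting estimate.

**Lemma 2.3** *Let $\xi_1,\dots,\xi_n$ be independent and centered, with $|\xi_i|\le1$, $V=\sum\mathrm E\xi_i^2=\Theta(n)$, and $\sum\mathrm E\xi_i^3=O(K)$. Then $\ln\mathrm Ee^{s\sum\xi_i}=Vs^2/2+o(1)$ for $s=O(\theta)$. Moreover, for $0\le\Delta=O(K)$,*
$$\mathrm{Prob}\Bigl[\sum\xi_i\ge\Delta\Bigr]\ge n^{-1}e^{-\Delta^2/(2V)}.$$

**Proof.** Taylor expansion gives the first claim, with error $O(K\theta^3+n\theta^4)$. Now tilt the distribution by $e^{s\sum\xi_i}$, with $s=\Delta/V=O(\theta)$. The tilted sum has variance $\Theta(n)$ and mean $\Delta+O(K\theta^2+n\theta^3)=\Delta+o(1/\theta)$. By Berry–Esseen, it lies in $[\Delta,\Delta+1/\theta]$ with probability $\Omega(1/(\theta\sqrt n))-O(1/\sqrt n)=\Omega(\ell^{-1/2})$. Undoing the tilt on this event costs a factor $\exp(-\Delta^2/(2V)-O(1))$. ❑

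Call $x$ *regular* if, for every $t\in[0,1]$, the number of coordinates $x_i\le t$ is within $K$ of $nt$. Integration by parts shows that for regular $x$,
$$\Bigl|\sum_i\varphi(x_i)-n\int_0^1\varphi\Bigr|\le K\cdot(\text{total variation of }\varphi).\tag{3}$$
In particular, $|x|$ is within $K$ of $n/2$.

**Lemma 2.4** *If $y$ is a lift of a regular point $x$ and $mp(y)\le n^2$, then $H(y)\le4\ln n$.*

**Proof.** If $|y|<n/2-K$, increase $y$ toward $x$ until $|y|=n/2-K$. This increases $H$, and by (1) it preserves the assumption. So we may assume that the cost of $y$ is at most $2K$.

By (3), the variables $\mathbf 1[u_i<y_i]-y_i$ satisfy the assumptions of Lemma 2.3, with $V=n/6+O(K)$. Let $\Delta=n/2-|y|=O(K)$. That lemma and $mp(y)\le n^2$ force $\Delta>0$ and $\Delta^2/(2V)\ge\ell-3\ln n$. Put $r=\theta\sqrt{V/2}=\sqrt\ell+o(1)$. Then
$$H(y)=\ell-\theta\Delta+r^2+o(1)\le3\ln n+\bigl(r-\sqrt{\ell-3\ln n}\bigr)^2+o(1)\le4\ln n.$$
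❑

### 2.3 Comparing Candidates

The *excess* of $x$ is
$$\mathrm{ex}(x)=\theta(|x|-n/2)+\sqrt2\,\ell.$$
A small excess corresponds to a high Borda score. Let $\chi(t)=\psi(t)-\theta t$ and $Q(x)=\sum_i(\chi(x_i)-\int_0^1\chi)$. Then
$$H(x)=H_0+\mathrm{ex}(x)+Q(x),\qquad H_0=(2-\sqrt2+o(1))\,\ell,$$
where $H_0$ does not depend on $x$.

Call $x$ *good* if it is regular and $2|Q(x)|\le\mathrm{ex}(x)+\ln n$. Permuting coordinates preserves goodness. A good $x$ satisfies
$$\mathrm{ex}(x)\ge-\ln n,\qquad \frac{\mathrm{ex}(x)-\ln n}2\le H(x)-H_0\le\frac{3\,\mathrm{ex}(x)+\ln n}2.\tag{4}$$
For uniform $x$, let $P(s)=\mathrm{Prob}[\mathrm{ex}(x)\le s]$.

**Lemma 2.5** *A uniform point is good with probability at least $1-1/(mn)$. Moreover, $P(2\ln n)\ge n/m$ and $P(-\ell)\ge e^{-3\ell}$.*

**Proof.** By DKW, regularity fails with probability at most $2m^{-2}$. For either sign, apply Lemma 2.3 to
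$$\xi_i=\tfrac12-x_i\pm\frac2\theta\Bigl(\chi(x_i)-\int_0^1\chi\Bigr).$$
Since $t$ and $t(1-t)$ are uncorrelated for uniform $t$, we have $V=n/12+O(n\theta^2)$. The third moments sum to $O(n\theta)=O(K)$. Hence $\mathrm Ee^{\sqrt2\theta\sum\xi_i}=e^{\ell+o(1)}$. By Markov's inequality, $\mathrm{ex}(x)\mp2Q(x)<-\ln n$ has probability at most $(1+o(1))n^{-\sqrt2}/m$. This proves the first claim.

For the other two claims, take $\xi_i=\frac12-x_i$ in Lemma 2.3. At both values of $s$ it gives $P(s)\ge n^{-1}\exp(-(\sqrt2\ell-s)^2/(2\ell))$. ❑

For regular $x$ and $0\le L\le K$, the *greedy lift* $x[L]$ lowers the coordinates of $x$ to zero in increasing order, stopping when its cost is exactly $L$. By (3), the coordinates that are at most $\tau=3\sqrt{K/n}$ sum to more than $K$. So greedy lifts change only coordinates that are at most $\tau=o(1)$.

**Lemma 2.6** *Let $x,x'$ be regular, and let $y'$ be a lift of $x'$ of cost $L\le K$. Then*
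$$H(x')-H(y')\le H(x)-H(x[L])+o(1).$$

**Proof.** Assume $L>0$, and let $r\le\tau$ be the original value of the last coordinate changed in $x[L]$. Put $s=\psi(r)/r$ and $\varphi(t)=\psi(t)-st$. The function $\varphi$ is concave and vanishes at $0$ and $r$. Its positive part $\varphi^+$ has total variation $O(\theta^2\tau^2)$.

For $0\le t'\le t$, concavity gives $\varphi(t')\ge\min(0,\varphi(t))$, so $\varphi(t)-\varphi(t')\le\varphi^+(t)$. Therefore
$$H(x')-H(y')\le sL+\sum_i\varphi^+(x'_i).$$
For the greedy lift, equality holds in every coordinate except possibly the last one changed. Thus
$$H(x)-H(x[L])=sL+\sum_i\varphi^+(x_i)-O(\theta^2\tau^2).$$
By (3), the two sums differ by $O(K\theta^2\tau^2)=O(\ell\theta^2)=o(1)$. ❑

Call $x$ a *leader* if it is good and $\mathrm{ex}(x)\le2\ln n$. For a leader, $H(x[L])$ starts at $(2-\sqrt2+o(1))\ell$ and decreases in $L$ at rate $(1+o(1))\theta$. So there is a unique $L_x$ with $H(x[L_x])=0$, and $K/10\le L_x\le K/2$.

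**Lemma 2.7** *Let $x$ be a leader and let $x'$ be good. Every admissible lift of $x'$ costs at least $L_x-10\theta^{-1}\ln n$. If $\mathrm{ex}(x')>30\ln n$, every such lift costs at least $L_x+5\theta^{-1}\ln n$.*

**Proof.** Let $L$ be the cost. If $L>K$, both claims hold. Otherwise Lemmas 2.4 and 2.6, together with (4), give
$$H(x[L])\le4\ln n+H(x)-H(x')+o(1)\le8\ln n-\tfrac12\mathrm{ex}(x')+o(1).$$
This is at most $9\ln n$, and it is at most $-6\ln n$ if $\mathrm{ex}(x')>30\ln n$. Both claims follow from the rate at which $H(x[L])$ decreases. ❑

## 3 The Hardness of Self-Knowing Correctness

### 3.1 The Hypothesis and the Main Result

**Definition 3.1 (see [HH06])** *A* self-knowingly correct *algorithm for Dodgson winners maps an election to a candidate together with the word "definitely" or "maybe." Whenever it says "definitely," the candidate must be a Dodgson winner. We allow randomized algorithms, provided that this holds for all outcomes of their coins.*

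Call a list $z_1,\dots,z_N\in\mathbb R^d$ *flat* if some unit vector $v$ satisfies
$$\langle z_r,v\rangle\le\tfrac1{20}\sqrt{\ln d}\qquad\text{for all }r.$$
A *Gaussian list* consists of independent standard Gaussian points. For $0<\beta<1$, we consider the following statement.

**Hypothesis G($\beta$).** *For all constants $C\in\mathbb N$ and $\gamma>0$, no randomized test with running time $2^{O(d^\beta)}$ and $O(d)$ bits of advice does both of the following, on lists of $d^C$ points, for infinitely many $d$:*

1. *accept a Gaussian list with probability at least $\gamma$;*
2. *accept each flat list with probability at most $\gamma/2$.*

Appendix A relates this hypothesis to non-Gaussian component analysis. Our reduction itself is unconditional.

**Theorem 3.2** *Let $\mathcal A$ be a self-knowingly correct polynomial-time algorithm for Dodgson winners. Suppose that it says "definitely" with probability $\gamma(m,n)$ on a uniform election. For $(m,n)$ in the window, put*
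$$d=\lceil6000\,\theta^{-2}\ln n\rceil,\qquad N=d^{25000}.$$
*There is a randomized test that, given $m$, $n$, and $N$ points of $\mathbb R^d$, runs in time $m^{O(1)}\le2^{O(d^{1/(\alpha-1)})}$. It accepts a Gaussian list with probability at least $\gamma(m,n)-o(1)$. It accepts flat lists with probability $o(1)$, uniformly over all such lists.*

We prove the theorem in Sections 3.2 and 3.3. First we draw its consequences.

**Corollary 3.3** *Assume $\mathrm G(1/(\alpha-1))$. On uniform elections in the window, every self-knowingly correct polynomial-time algorithm for Dodgson winners says "maybe" with probability $1-o(1)$.*

**Proof.** Otherwise $\gamma(m,n)$ is bounded away from zero for infinitely many pairs in the window. These give infinitely many values of $d$. For each, supply one such pair as advice, using $O(\ell)\le O(d)$ bits, and apply Theorem 3.2. ❑

For the decision problem Dodgson-Winner, use the following distribution. Choose $m$ and $n$ independently, each taking the value $j\geq 1$ with probability $1/(j(j+1))$. Then choose the votes and the designated candidate uniformly. Recall that a distributional problem is in AvgP if an algorithm solves it in time $T(I)$ with $\mathrm E[T(I)^\epsilon/\mathrm{size}(I)]<\infty$ for some $\epsilon>0$ [Lev86].

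**Corollary 3.4** *If $\mathrm G(\beta)$ holds for some $\beta>1/2$, then Dodgson-Winner under this distribution is not in* AvgP.

**Proof.** We clock the algorithm, as in [Imp95, EHRS07]. If the problem is in AvgP, then for a uniform election $\mathcal E$ with given $m$ and $n$, the expectation of $\sum_cT(\mathcal E,c)^\epsilon$ is polynomially bounded in $m$ and $n$. By Markov's inequality, all $m$ runs finish within a fixed polynomial bound with probability at least $1/2$. Say "maybe" if they do not, and otherwise name a winner. This contradicts Corollary 3.3 for any window with $1/(\alpha-1)\le\beta$. ❑

### 3.2 Hiding a List of Points in an Election

Put $g=2000$ and $k=\theta^2d=6000\ln n+o(1)$. We have $d\ge\ell^{\alpha-1}$ and $\sqrt n\le d\le n$, so $e^{2k}\le N=m^{o(1)}$. Because $\alpha'<3$, we also have
$$d=o(K),\qquad\text{equivalently}\qquad\theta d=o(\ell).\tag{5}$$
Figure 1 gives the test.

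---

1. **Input:** $z_1,\dots,z_N\in\mathbb R^d$. Reject if some $\|z_r\|<\sqrt d/2$.

2. **Draw the candidates.** Draw uniform points until one, $x$, has $\mathrm{ex}(x)\le2\ln n$. Reject if $m$ draws do not suffice or if $x$ is not good. Put $X_1=x$, and draw $X_2,\dots,X_m$ independently and uniformly.

3. **Choose special voters.** Take the first $2dg$ voters $i$ with $x_i\in[1/g,2/g]$. Split them into ordered groups $G_j^+,G_j^-$ of size $g$, for $1\le j\le d$.

4. **Fix a base lift.** Let $y^0$ be $x[L_1]$ with the special coordinates set to zero, where $L_1$ is chosen so that
$$H(y^0)=-\theta d-k/2+k/200.$$
Put $B=\{u:\#(u,y^0)\ge n/2-d-2k/\theta\}$.

5. **Hide the list.** Draw a uniform orthogonal $d\times d$ matrix $R$, and put $a_r=\mathrm{sgn}(Rz_r)\in\{\pm1\}^d$. For each $r\le N$, let $u$ be the $r$th of the points $X_2,\dots,X_m$ that lies in $B$, if there is one. For each $j$, count the coordinates of $u$ below $1/g$ in each of $G_j^+$ and $G_j^-$. If the counts differ, exchange these two blocks of $u$ when necessary, so that the larger count is in $G_j^{a_{r,j}}$.

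6. **Output:** Rename the candidates uniformly at random, and run $\mathcal A$ on the resulting election. Accept if it says "definitely" and names a candidate other than the one with point $x$.

Figure 1: The test built from $\mathcal A$

---

Step 3 is possible because $x$ is regular and $d=o(n)$. Greedy lifts do not change the special coordinates, since $\tau<1/g$. Setting these coordinates to zero lowers $H$ by $O(\theta d)$. So by (5), the value $L_1$ in Step 4 exists and equals $L_x+O(d)$. Note that membership in $B$ does not depend on the special coordinates.

The test takes time polynomial in $m$. We describe it with real numbers. Reading the input to $d$ binary places and computing with $m^{O(1)}$ bits changes the probabilities below by $o(1)$.

### 3.3 Analysis of the Test

**Lemma 3.5** *The test accepts a Gaussian list with probability at least $\gamma(m,n)-o(1)$.*

**Proof.** Step 1 rejects with probability at most $Ne^{-\Omega(d)}$. By Lemma 2.5, Step 2 rejects with probability at most $e^{-n}+n^{-2}$. At a cost of $o(1)$, we may therefore analyze the version that never rejects in these steps, draws $x$ uniformly subject to $\mathrm{ex}(x)\le2\ln n$, and skips Steps 3–5 if $x$ is not good.

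The signs $a_{r,j}$ are independent and uniform. They are assigned to candidates using only $x$ and nonspecial coordinates. Step 5 puts each affected pair of blocks in a uniformly random order, which preserves its distribution. So afterwards $X_2,\dots,X_m$ are still independent and uniform, given $x$.

Let $S$ be the set of candidates with excess at most $2\ln n$. After renaming, the array of points has density $|S|/(mP(2\ln n))$ with respect to the uniform distribution. Given the array, the candidate with point $x$ is uniform in $S$.

Under the uniform distribution, $|S|$ is binomial with mean $mP(2\ln n)\ge n$. So the array is within total variation distance $n^{-1/2}$ of uniform, and $|S|\ge n/2$ with high probability. Thus $\mathcal A$ says "definitely" with probability at least $\gamma(m,n)-o(1)$, and it names the candidate with point $x$ with probability $o(1)$. ❑

For flat lists, we first show that rounding to signs keeps part of the advantage. For independent uniform sign vectors, the expectation in the next lemma would be $e^{t^2/2+o(1)}$.

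**Lemma 3.6** *Let $t=\Theta(\sqrt{\ln d})$, and let $v,v'$ be unit vectors with $\langle v,v'\rangle\le t/(100\sqrt d)$. For a uniform orthogonal matrix $R$ and large $d$,*
$$\mathrm E\exp\bigl(t\langle\mathrm{sgn}\,Rv,\mathrm{sgn}\,Rv'\rangle/\sqrt d\bigr)\le e^{t^2/3}.$$

**Proof.** The expectation is a function $F(\rho)$ of $\rho=\langle v,v'\rangle$. It is nondecreasing: as $v'$ turns from $v$ to $-v$ in a fixed plane, each coordinate of $Rv'$ changes sign exactly once. Put $\zeta=t/100$. It suffices to bound $F(\zeta/\sqrt d)$.

Let $\xi,\xi'$ be independent standard Gaussian vectors. Since $\mathrm E|\xi_1\xi_1'|=2/\pi$, independence of the coordinates gives
$$\mathrm E\exp\Bigl(\frac t{\sqrt d}\bigl(\langle\mathrm{sgn}\,\xi,\mathrm{sgn}\,\xi'\rangle-\tfrac12\langle\xi,\xi'\rangle\bigr)\Bigr)=\exp\Bigl(\frac{t^2}2\Bigl(\frac54-\frac2\pi\Bigr)+o(1)\Bigr)\le e^{0.307t^2}.\tag{6}$$

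Now let $\rho$ be the cosine of the angle between $\xi$ and $\xi'$. It is independent of their norms. The density of $\sqrt d\rho$ at $s$ is $(1+o(1))(2\pi)^{-1/2}(1-s^2/d)^{(d-3)/2}$. So the event
$$\zeta\le\sqrt d\rho\le2\zeta\quad\text{and}\quad\|\xi\|\,\|\xi'\|\le2d$$
has probability at least $e^{-3\zeta^2}$. On this event, $t\langle\xi,\xi'\rangle/(2\sqrt d)\le2t\zeta$.

Given $\rho$ and the norms, the two directions form a uniformly rotated pair. Hence the left side of (6) is at least $F(\zeta/\sqrt d)\,e^{-3\zeta^2-2t\zeta}$. It follows that $F(\zeta/\sqrt d)\le e^{0.328t^2}$. ❑

In the next two lemmas, fix a flat list that passes Step 1 and a leader $x$ drawn in Step 2. The values $f_c$ refer to the points after Step 5.

**Lemma 3.7** *With high probability, $f_1\le L_x-14\theta^{-1}\ln n$.*

**Proof.** Let $v$ witness flatness, and put $\sigma=\mathrm{sgn}(Rv)$. Obtain $y^\sigma$ from $y^0$ by setting the coordinates in each group $G_j^{\sigma_j}$ to $1/g$. This is a lift of $x$. We show that it is cheap and that it is unblocked with high probability.

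*Cost.* Let the special coordinates of $x$ sum to $M+d$, so that $d\le M\le3d$. The cost of $y^\sigma$ is $L_1+M\le K$. Write $\lambda=e^\theta-1=\max\psi'$. Using $\psi(s)\ge\lambda s-\lambda^2s^2/2$ on the special coordinates, we get
$$\begin{aligned}
H(x[L_1+M])&\ge H(x[L_1])-\lambda M\\
&\ge H(y^0)+\lambda d-4\lambda^2d/g\\
&\ge H(y^0)+\theta d+k/2-5k/g\;=\;k/400\;\ge\;15\ln n.
\end{aligned}$$
Hence $L_1+M\le L_x-14\theta^{-1}\ln n$.

*Points outside $B$.* Write $\#(u,y^\sigma)=\#(u,y^0)+Y$. For a point as drawn in Step 2, $Y$ is binomial with parameters $dg$ and $1/g$, and it is independent of $\#(u,y^0)$. Points outside $B$ are not changed, and they block $y^\sigma$ only if $Y>d+2k/\theta$. So the expected number of them that block $y^\sigma$ is at most
$$m\,\mathrm E\bigl[e^{\theta(\#(u,y^0)+Y-n/2)}\,e^{\theta(Y-d)-2k}\bigr]=e^{H(y^0)-\theta d-2k}\,\mathrm Ee^{2\theta Y}.$$
Since $\mathrm Ee^{2\theta Y}\le\exp(d(e^{2\theta}-1))=e^{2\theta d+2k+o(1)}$, this is at most $e^{-k/2+k/200+o(1)}=o(1)$.

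*Points in $B$.* By (2), their expected number is at most $e^{1.6k}$. So with high probability there are at most $N$ of them, and each is assigned a vector $a_r$.

Let $W_+$ and $W_-$ be the maximum and minimum of two independent binomials with parameters $g$ and $1/g$. Put $\nu=\mathrm E(W_+-W_-)$. Every value of this binomial has probability at most $1/2$, so $1/2\le\nu\le2$. Also
$$\mathrm EW_\pm=1\pm\nu/2,\qquad \mathrm{Var}\,W_++\mathrm{Var}\,W_-=2(1-1/g)-\nu^2/2.$$
Put $\Lambda_\pm=\ln\mathrm Ee^{\theta W_\pm}$ and $t=\sqrt d(\Lambda_+-\Lambda_-)/2$. Taylor expansion, with $\theta k=o(1)$, gives
$$t^2=k\nu^2/4+o(1)\ge k/16-o(1),\qquad \tfrac d2(\Lambda_++\Lambda_-)\le\theta d+k/2-t^2/2+o(1).$$

Condition on the nonspecial coordinates of all candidates, and consider the point assigned $a_r$. Given $R$, its count $Y$ is a sum of $d$ independent variables. The $j$th is distributed as $W_+$ if $a_{r,j}=\sigma_j$, and as $W_-$ otherwise. Thus
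$$\mathrm E[e^{\theta Y}\mid R]=\exp\Bigl(\tfrac d2(\Lambda_++\Lambda_-)+t\langle a_r,\sigma\rangle/\sqrt d\Bigr).$$
Flatness and Step 1 give
$$\langle v,z_r/\|z_r\|\rangle\le\frac{\sqrt{\ln d}}{10\sqrt d}\le\frac t{100\sqrt d}.$$
Averaging over $R$ with Lemma 3.6, we obtain
$$\mathrm Ee^{\theta Y}\le e^{\theta d+k/2-t^2/6+o(1)}\le e^{\theta d+k/2-k/100}.$$

This point blocks $y^\sigma$ with conditional probability at most $e^{\theta(\#(u,y^0)-n/2)}\,\mathrm Ee^{\theta Y}$. Sum over the assigned points and average using (2). The expected number of them that block $y^\sigma$ is at most
$$e^{H(y^0)+\theta d+k/2-k/100}=e^{-k/200}=o(1).$$
❑

It remains to show that the hidden list does not also help some other candidate.

**Lemma 3.8** *With high probability, $f_c\ge L_x-10\theta^{-1}\ln n$ for every $c\ne1$.*

**Proof.** For points $y,y'$, put
$$\Gamma(y,y')=\sum_i|y_i-y_i'|\,(1-|y_i-y_i'|).$$
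For fixed $y$ and uniform $y'$, each summand has mean $1/6$. By Hoeffding's inequality and Lemmas 2.2 and 2.5, the following hold with high probability for the points $X_2,\dots,X_m$ drawn in Step 2:

- all of them are good;
- all of them satisfy $\Gamma(x,X_c)\ge n/7$;
- the conclusion of Lemma 2.2 holds for $B$.

Step 5 only permutes $o(n)$ coordinates of a point. So afterwards each $X_c$ is still good, and $\Gamma(x,X_c)\ge n/7-o(n)$. By Lemma 2.7, it suffices to show that every inadmissible lift $y$ of $X_c$ is blocked by another candidate.

Scaling $y$ down if necessary, we may assume $n\ln^2n<mp(y)\le n^2$. Then $H(y)\le4\ln n$ by Lemma 2.4, and $y$ has cost at most $2K$ by (1). The lift $y^0$ of $x$ also has cost $O(K)$. Hence $\Gamma(y^0,y)\ge n/8$.

For uniform $u$, let $I_i=\mathbf 1[u_i<y^0_i]$ and $I_i'=\mathbf 1[u_i<y_i]$. We have
$$\mathrm{Var}\,\frac{I_i+I_i'}2=\frac{\mathrm{Var}\,I_i+\mathrm{Var}\,I_i'}2-\frac{\mathrm{Var}(I_i-I_i')}4,$$
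and $\sum_i\mathrm{Var}(I_i-I_i')=\Gamma(y^0,y)$. Therefore
$$\ln\mathrm Ee^{\theta(\#(u,y^0)+\#(u,y))/2}=\frac12\sum_i\bigl(\psi(y^0_i)+\psi(y_i)\bigr)-\frac{\theta^2}8\Gamma(y^0,y)+O(n\theta^3).$$
Markov's inequality, (5), and $H(y^0)\le0$ now give
$$\mathrm{Prob}[u\in B\text{ and }u\text{ blocks }y]\le\exp\Bigl(-\ell+\frac{H(y^0)+H(y)}2-\frac{3\ell}{16}+o(\ell)\Bigr)\le\frac1m.$$
So two points outside $B$ block $y$. Step 5 changes neither of them, and at least one belongs to a candidate other than $c$. ❑

**Proof of Theorem 3.2.** Lemma 3.5 handles Gaussian lists. Consider a flat list on which the test reaches Step 6. The array differs from a uniform one in at most $N+1\le\sqrt m$ points, so Lemma 2.1 applies. By Lemmas 3.7 and 3.8, with high probability the candidate with point $x$ is the unique Dodgson winner. In that case $\mathcal A$ cannot name anyone else and say "definitely," so the test rejects. ❑

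## 4 The Borda Winner Is Frequently Correct

We now show that the winners of these same elections are easy to guess. This section uses no hardness hypothesis.

**Theorem 4.1** *With probability $1-o(1)$, a uniform election in the window has a unique Dodgson winner and a unique Borda winner, and they coincide.*

Lemma 2.7 locates scores only to within $O(\theta^{-1}\ln n)$, which is too coarse to separate the best candidates. We instead show that each score is concentrated, and then compare the means by a coupling.

### 4.1 Concentration of the Score

Let $U$ consist of $m-1$ independent uniform points. Let $\hat f(x;U)$ be the least cost of an *admissible* lift of $x$ that $U$ does not block. Always $f\le\hat f$. By Lemma 2.2 with $B=\emptyset$, equality holds with probability at least $1-e^{-n}$. Put
$$\mu(x)=\mathrm E\hat f(x;U),\qquad w=\theta^{-1}\ell^{-1/4}\ge1.$$

We use the following result. Let $Z$ be a bounded function of independent variables, and let $Z^{(j)}$ be its value after the $j$th variable is resampled. Suppose that, given the original variables, the conditional expectation of $\sum_j\bigl((Z^{(j)}-Z)^+\bigr)^2$ is always at most $V$. Then $\mathrm{Var}\,Z\le V$ by the Efron–Stein inequality, and $\mathrm{Prob}[Z<\mathrm EZ-s]\le e^{-s^2/(4V)}$ for all $s>0$ [BLM03].

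**Lemma 4.2** *For regular $x$,*
$$\mathrm{Prob}[\hat f(x;U)>\mu(x)+w]\le\ell^{-1/3},\qquad\mathrm{Prob}[\hat f(x;U)<\mu(x)-w]\le e^{-\ell^{1/3}/4}.$$

**Proof.** Let $y$ attain $\hat f(x;U)$, and replace one point of $U$ by a fresh point $u$. The optimum can increase only if $u$ blocks $y$. In that case let $D=\#(u,y)-\lceil n/2\rceil+1$. Lower $y_i$ to $u_i$ in the $D$ coordinates with the smallest positive gaps $y_i-u_i$. The result is admissible and unblocked.

Given which gaps are positive, these gaps are independent, there are at least $n/2$ of them, and each is stochastically dominated by a uniform variable on $[0,1]$. The $D$th smallest therefore has second moment at most $8D^2/n^2$. So the added cost has second moment at most $8D^4/n^2$.

Since $y$ is admissible, $mp(y)\le n\ln^2n$. By Lemma 2.4 and (2), we also have $m\,\mathrm{Prob}[D>\theta^{-1}\ln^2n]\le n^5e^{-\ln^2n}$. Hence the quoted result applies with
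$$V=\frac8{n^2}\Bigl(\theta^{-4}n\ln^{10}n+n^9e^{-\ln^2n}\Bigr)\le\frac{\ln^{10}n}{\theta^2\ell}\le w^2\ell^{-1/3}.$$
Chebyshev's inequality gives the first bound, and the lower-tail inequality gives the second. ❑

### 4.2 Transferring a Lift between Candidates

Put $q=1/(\ell\ln^6n)$. Then $nq^2\ge\ell^{\Omega(1)}$, so $e^{-\Omega(nq^2)}$ is smaller than every fixed negative power of $n$.

Let $F_*$ be the distribution on $[0,1]$ with density proportional to $e^{-\sqrt2\theta t}$. This density is at least $1/2$. Call $x$ a *contender* if it is good, $\mathrm{ex}(x)\le30\ln n$, and the empirical distribution function of its coordinates is everywhere within $q/10$ of that of $F_*$.

**Lemma 4.3** *If $x,x'$ are contenders and $\mathrm{ex}(x')-\mathrm{ex}(x)\ge1/\ln n$, then $\mu(x)\le\mu(x')-3w$.*

**Proof.** Draw $m-1$ independent uniform points $U'$, and let $y'$ attain $\hat f(x';U')$. We construct another uniform family $U$, together with a cheaper lift $y$ of $x$ that is unblocked with high probability.

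*Matching the voters.* Independently of $U'$, put each voter into a set $J$ independently with probability $1-q$. Call $J$ *suitable* if $n-|J|\le2qn$ and there is an injection $\pi:J\to\{1,\dots,n\}$ with
$$s_i:=x_{\pi(i)}-(1-q)x_i'\in[0,q]\qquad\text{for all }i\in J.$$

We claim that $J$ is suitable with high probability. By Hoeffding's inequality and a union bound over $O(n^2)$ sets of voters, with high probability the size condition holds and every interval $I\subseteq[0,1]$ contains $x_i'$ for at most $n((1-q)F_*(I)+3q/10)$ voters $i\in J$.

The permitted values of $x_{\pi(i)}$ form an interval. So it suffices to check Hall's condition for sets of voters whose permitted intervals have connected union. If their values $x_i'$ span $I=[a,b]$, this union is $[(1-q)a,(1-q)b+q]$. It contains $I$ and is longer by $q(1-b+a)$. The number of coordinates of $x$ in it is therefore at least
$$n\bigl(F_*(I)+q(1-b+a)/2-q/5\bigr).$$
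Since $F_*(I)\ge(b-a)/2$, this is at least $n((1-q)F_*(I)+3q/10)$. The claim follows.

*The coupling.* If $J$ is unsuitable, draw $U$ afresh. Otherwise fix $\pi$ as a function of $J$, and turn each $u'\in U'$ into a point $u$ by the following independent choices.

- For $i\in J$, with probability $1-q$ put $u_{\pi(i)}=(1-q)u_i'+s_i$. With the remaining probability, draw $u_{\pi(i)}$ uniformly from $[0,1]\setminus[s_i,s_i+1-q]$.
- Draw all other coordinates uniformly from $[0,1]$.

The resulting family $U$ consists of independent uniform points. Put $y_{\pi(i)}=(1-q)y_i'+s_i$ for $i\in J$, and $y_j=x_j$ elsewhere. Then $y$ is a lift of $x$ of cost at most $(1-q)\hat f(x';U')$.

*The new lift is unblocked.* Condition on $U'$. For $u'\in U'$, let $h(u')=n/2-\#(u',y')>0$. Given a suitable $J$, the count $\#(u,y)$ is a sum of independent indicators. Its variance is at most $2qn$, and its mean is
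$$|x|+(1-q)\sum_{i\in J}\bigl(\mathbf 1[u_i'<y_i']-x_i'\bigr).$$
As a function of the unconditioned set $J$, this expression has variance at most $qn$. Since $|x'|<n/2$, its mean satisfies
$$|x|+(1-q)^2\bigl(n/2-|x'|-h(u')\bigr)\le\frac n2-\frac1{\theta\ln n}-\frac{h(u')}2.$$

For centered $\xi$ with $|\xi|\le1$ and $0\le s\le1$, we have $\mathrm Ee^{s\xi}\le e^{s^2\mathrm{Var}\,\xi}$. Apply this to both layers of randomness with $s=\theta\ln^3n$. As $3s^2qn=36$ and $s/2\ge\theta$, we get
$$\mathrm{Prob}[J\text{ is suitable and }u\text{ blocks }y\mid U']\le e^{36-\ln^2n}\,e^{-\theta h(u')}.\tag{7}$$

To sum (7), consider a fixed point $z$ with $H(z)\le5\ln n$. By (2) and Chernoff's inequality,
$$\sum_{u'\in U'}\min\bigl(1,e^{\theta(\#(u',z)-n/2)}\bigr)\le2n^5$$
except with probability at most $e^{-n^5/3}$. With high probability this holds for all such $z$ whose coordinates are multiples of $1/n$. By Lemma 2.4, rounding $y'$ up to this grid gives such a $z$. Hence $\sum_{u'}e^{-\theta h(u')}\le2n^5$, and (7) shows that $y$ is unblocked with high probability.

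*Comparing the means.* By (4) and Lemma 2.4, $H(x')-H(y')\ge H_0-5\ln n$. So $y'$ costs at least $\ell/(2\theta)$, and the saving is at least $q\ell/(2\theta)\ge5w$. By Lemma 4.2, with high probability
$$\mu(x)-w\le\hat f(x;U)=f(x;U)\le\hat f(x';U')-5w\le\mu(x')-4w.$$
The outer inequality is deterministic, which proves the lemma. ❑

### 4.3 Completing the Proof

**Proof of Theorem 4.1.** Using $\mathbf 1[\mathrm{ex}(x)\le s]\le e^{\sqrt2(s-\mathrm{ex}(x))}$ and Lemma 2.3, we have for every measurable $E\subseteq[0,1]^n$
$$m\,\mathrm{Prob}[\mathrm{ex}(x)\le30\ln n\text{ and }x\in E]\le n^{43}F_*^{\otimes n}(E).\tag{8}$$
By (8), DKW, and Lemma 2.5, with high probability all candidates are good, and all candidates of excess at most $30\ln n$ are contenders.

Let $e_1<e_2$ be the two smallest excesses, and let $c_1$ be the candidate with excess $e_1$. A sum of independent uniform variables has a log-concave distribution function, so $\ln P$ is concave. Since $P(-\ell)\ge e^{-3\ell}$, its slope on $[-\ell/2,\infty)$ is at most $6$. Given $e_2\ge-\ln n$, the probability that $e_2-e_1<1/\ln n$ is therefore
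$$1-\frac{P(e_2-1/\ln n)}{P(e_2)}\le\frac6{\ln n}.$$
So with high probability $e_2-e_1\ge1/\ln n$. By Lemma 2.1, $c_1$ is then the unique Borda winner.

Choose $s_*$ with $mP(s_*)=\ln n$. Then $s_*\le2\ln n$, and $e_1\le s_*$ with probability at least $1-1/n$. Given $X_c=x$, the other points are distributed as $U$. If $x$ is a leader, then except with probability $\ell^{-1/3}+1/n$,
$$f_c\le\mu(x)+w\qquad\text{and}\qquad f_c\le L_x+2\theta^{-1}\ln n.\tag{9}$$
The first bound is Lemma 4.2. The second follows from (2), applied to the greedy lift with $H=-\ln n$. The expected number of good candidates of excess at most $s_*$ that violate (9) is thus $o(1)$. So $c_1$ satisfies (9) with high probability.

By (8) and Lemma 4.2, the expected number of contenders $c$ with $f_c<\mu(X_c)-w$ is at most $n^{43}(e^{-\ell^{1/3}/4}+e^{-n})=o(1)$. By Lemma 4.3, with high probability every contender $c\ne c_1$ therefore has $f_c\ge f_{c_1}+w$.

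Every remaining candidate $c$ has excess above $30\ln n$. By Lemma 2.2, applied to $X_2,\dots,X_m$ with $B=\emptyset$, with high probability all their optimal lifts are admissible. Lemma 2.7 and (9) then give $f_c\ge f_{c_1}+3\theta^{-1}\ln n$. By Lemma 2.1, $c_1$ is the unique Dodgson winner. ❑

## 5 Conclusions

For uniform elections with between $(\ln m)^\alpha$ and $(\ln m)^{\alpha'}$ voters, where $2<\alpha<\alpha'<3$, Section 4 showed that the Borda count almost always finds the Dodgson winner. Section 3 showed that, under Hypothesis G$(1/(\alpha-1))$, polynomial-time algorithms can almost never certify a winner of these elections. Under G($\beta$) for any $\beta>1/2$, the Dodgson winner problem with uniform votes is not in AvgP. Subject to these hypotheses, the distinction that [EHRS07] drew between frequency of correctness and average-case polynomial time is realized by Dodgson elections themselves.

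The results are asymptotic, and we made no attempt to optimize the constants. Our reduction needs $\alpha'<3$ in (5), and it says nothing about larger electorates. It would be interesting to replace Hypothesis G($\beta$) by a worst-case or cryptographic assumption.

## A Non-Gaussian Component Analysis and the Hypothesis

Let $A$ be a distribution on $\mathbb R$ and let $v\in\mathbb R^d$ be a unit vector. The distribution $P_v^A$ follows $A$ along $v$ and is an independent standard Gaussian on $v^\perp$. The testing version of *non-Gaussian component analysis* asks one to distinguish $P_v^A$, for unknown $v$, from the standard Gaussian. When $A$ matches many Gaussian moments, lower bounds are known for statistical query algorithms [DKS17, DKRS23] and, under mild further conditions, for sum-of-squares relaxations of slowly growing degree [DKPP24].

For every $j$ there is an $A$ with bounded support and bounded density that matches the first $j$ Gaussian moments. Restrict the Gaussian density to a long interval centered at zero, and repair the moments of orders $0,\dots,j$ by adding a polynomial of degree at most $j$ on $[-1,1]$. The correction tends to zero as the interval grows, so the density remains nonnegative. Such corrections are standard; see [DKS17, DIKM26]. The lattice algorithm of [DK22] needs a discrete or nearly discrete $A$, so it does not apply.

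For this $A$ and large $d$, every list drawn from $P_v^A$ is flat. A test violating G($\beta$) would therefore solve non-Gaussian component analysis for these distributions with constant advantage, in time $2^{O(d^\beta)}$ and from $d^C$ samples, *however large the constant $j$ is*.

Statistical query algorithms cannot do this. Such an algorithm submits functions $\varphi:\mathbb R^d\to[-1,1]$ and receives their expectations up to an additive tolerance. The next proposition is the argument of [DKS17], repeated here to make the exponent explicit.

**Proposition A.1** *For all $0<\beta<1$ and $C>0$, there is an $A$ as above with the following property. Every statistical query algorithm of tolerance $d^{-C}$ that distinguishes the standard Gaussian from every $P_v^A$ with constant advantage makes $2^{\Omega(d^\beta)}$ queries.*

**Proof.** Choose $j$ with $(1-\beta)(j+1)/2>2C$. Let $\Phi_v$ be the density of $P^A_v$ relative to the Gaussian, minus one. With expectations taken under the Gaussian, $\kappa=\mathrm E\Phi_v^2$ is a finite constant, and the Hermite expansion gives $|\mathrm E\Phi_v\Phi_{v'}|\le\kappa|\langle v,v'\rangle|^{j+1}$.

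A random choice yields $\lfloor e^{d^\beta/5}\rfloor$ unit vectors whose pairwise inner products are at most $d^{(\beta-1)/2}$ in absolute value. Suppose that a query $\varphi$ has $|\mathrm E\varphi\Phi_v|>d^{-C}$ for $M$ of these vectors. Applying Cauchy–Schwarz to the corresponding signed sum of the $\Phi_v$ gives, for large $d$,
$$M^2d^{-2C}\le M\kappa+M^2d^{-2C}/2.$$
Thus $M\le2\kappa d^{2C}$. An oracle that always returns the Gaussian expectation is therefore valid for all but $2\kappa d^{2C}$ of the vectors per query. The bound follows. ❑

Proposition A.1 concerns a restricted model of computation. It is evidence for Hypothesis G($\beta$), and it does not prove it.
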